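# Composition of the Triangle-Free Subgraph Polytope along Arbitrary Clique Sums

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bendali, Mahjoub and Mailfert described the triangle-free subgraph polytope of a 3-sum under a restrictive condition on the neighbourhood of the common triangle. We treat all $k$-sums. The polytope is described by mixed constraints formed from systems for the two pieces, each enlarged by a fixed auxiliary graph. A mixed constraint combines at most $N_k-\binom k2$ constraints, where $N_k$ counts the triangle-free graphs on $k$ labelled nodes. This bound, which is four for 3-sums, is best possible. No auxiliary graph is needed for a 3-sum in which at most one common edge lies in further triangles on both sides. We also give the corresponding compositions of TDI systems. Finally, we obtain an explicit TDI description for a class of graphs that contains the wheels $W_n$, $n\ge4$, and is closed under all 1-, 2- and 3-sums.

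**Keywords:** composition of polyhedra, $k$-sum, triangle-free subgraph, facet, TDI, independence system

## 1. Introduction

A graph $G=(V,E)$ is a *$k$-sum* of its subgraphs $G_1=(V_1,E_1)$ and $G_2=(V_2,E_2)$ if it is their union and their intersection is a complete graph on $k$ nodes. The *triangle-free subgraph polytope* $P_\Delta(G)$ is the convex hull of the incidence vectors $x^T$ of the sets $T\subseteq E$ that contain no triangle. Our aim is to describe $P_\Delta(G)$, in its own variables, from linear systems associated with $G_1$ and $G_2$.

Conforti et al. (1986) studied the facets of this polytope. Besides the *trivial inequalities* $0\le x(e)\le1$ and the *triangle inequalities* $x(\Delta)\le2$, they include the *odd wheel inequalities* $x(W_{2n+1})\le3n+1$, $n\ge2$. Here $W_n$ is the wheel with $n$ spokes. Euler and Mahjoub (1991) proved that the union of the two systems suffices for 1- and 2-sums, and described the polytope for graphs with no $K_5\setminus e$ minor. In particular, trivial and triangle inequalities suffice for even wheels. Mahjoub (1995) obtained total dual integrality for a subclass of these graphs. Chen et al. (2016) studied when the triangle inequalities alone have this property.

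The closest result to ours is due to Bendali et al. (2002). They consider a 3-sum along $\Delta_0=\{e_1,e_2,e_3\}$ in which each piece has exactly two other triangles meeting $\Delta_0$. These contain $e_1$ and $e_3$ in $G_1$, and $e_2$ and $e_3$ in $G_2$, and each has an edge lying in no other triangle. They show that pairwise mixed constraints complete the description, define facets and preserve total dual integrality. They leave open the case where both pieces use $e_1$ and $e_3$, and ask for an extension to independence systems.

We prove the following.

1. For every $k$-sum, $P_\Delta(G)$ is described by mixed constraints built from at most $N_k-\binom k2$ constraints of the enlarged pieces (Theorem 3.3). The bound is attained (Theorem 3.5). Two constraints suffice in the case left open above.
2. If at most one edge of $\Delta_0$ lies in further triangles on both sides, systems for the pieces themselves suffice, and facets compose to facets (Section 3.3). This contains the theorem of Bendali et al. With two or three such edges, no bounded number of facets of the pieces suffices in general.
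3. Both compositions have TDI versions (Section 4) and extend to independence systems (Section 6).
4. Let $L(G)$ have node set $E$, two edges being adjacent when they lie in a common triangle. If $L(G)$ has no $K_4$ minor, an explicit system with 0–1 left-hand sides describes $P_\Delta(G)$ and is TDI (Theorem 5.1). This class is closed under all 3-sums.

Several of our tools are known. Gluing polytopes over a simplex is due to Margot (1994); see also Conforti and Pashkovich (2016). Lemma 2.1 is a dual, integer form of that principle. Auxiliary graphs followed by projection were used for stable sets by Barahona and Mahjoub (1994), and our auxiliary graph imitates the records of Conforti et al. (2015). Nobili and Sassano (1993) give a different composition for covering polytopes. The antecedents of Section 5 are indicated there.

Section 2 gives structural properties, Section 3 the compositions of polyhedra, and Section 4 those of TDI systems. Section 5 treats the class in item 4, and Section 6 contains final remarks.

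We end this section with notation. Graphs are finite and simple, and triangles are edge sets. A *constraint* is an affine function $s$, standing for the inequality $s\ge0$. It is *integer* if its coefficients and constant term are integers. We write $s(T)$ for its value at the point representing $T$, and call $T$ *tight* if $s(T)=0$. A rational system is *totally dual integral* (TDI) if the dual program has an integer optimal solution for every integer objective with finite optimum.

Let $P$ be a polytope with integer vertices and $\mathcal S$ a finite set of valid constraints. Linear programming duality gives two criteria.

- **(D1)** $\mathcal S$ describes $P$ if and only if every valid constraint is a nonnegative constant plus a nonnegative combination of members of $\mathcal S$.
- **(D2)** A rational $\mathcal S$ is a TDI description of $P$ if and only if every valid integer constraint has such an expression with integer multipliers.

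## 2. Structural properties

A *separation* of $G$ is a pair $(E_1,E_2)$ with $E=E_1\cup E_2$ such that every triangle lies in $E_1$ or in $E_2$. Every $k$-sum gives a separation. Let $G_i$ be the graph formed by $E_i$, and let $E_0=E_1\cap E_2$. The *trace* of $T$ is $T\cap E_0$, and a *state* is a triangle-free subset of $E_0$. Triangle-free subsets of $E_1$ and $E_2$ with the same trace have a triangle-free union.

Let $\mathcal F$ be the set of states with at least two edges, and put $d=|\mathcal F|$. For a $k$-sum,
$$d+1=N_k-\binom k2,$$
which is $1,4,41$ for $k=2,3,4$. For $F\in\mathcal F$, let $y^T(F)=1$ if $T$ has trace $F$, and $y^T(F)=0$ otherwise. Define
$$R(G)=\operatorname{conv}\{(x^T,y^T)\mid T\subseteq E\text{ is triangle-free}\},$$
and define $R(G_i)$ likewise. The empty set, the single edges and the members of $\mathcal F$ give affinely independent points, so these polytopes are full dimensional. We denote by $c(s)\in\mathbb R^d$ the vector of $y$-coefficients of a constraint $s$.

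*Remark 2.1.* The states give the vertices of a full-dimensional simplex in $\mathbb R^{E_0}\times\mathbb R^{\mathcal F}$. Hence every function on the states extends uniquely to an affine function of these variables. The extension of an integer-valued function is integer, as one sees by evaluating successively at the empty set, the single edges and the members of $\mathcal F$.

**Lemma 2.1.** *Every constraint $f$ valid for $R(G)$ is a sum $f_1+f_2$ with $f_i$ valid for $R(G_i)$. If $f$ is integer, $f_1$ and $f_2$ can be chosen integer.*

**Proof:** Distribute the terms of $f$ as $g_1+g_2$, where $g_i$ uses only variables of $R(G_i)$. For a state $F$, let $m(F)$ be the minimum of $g_2$ over the triangle-free subsets of $E_2$ with trace $F$. Extend $m$ by Remark 2.1, and put $f_1=g_1+m$ and $f_2=g_2-m$. Then $f_2$ is valid. If $T_1\subseteq E_1$ is triangle-free with trace $F$, and $T_2$ attains $m(F)$, then $f_1(T_1)=f(T_1\cup T_2)\ge0$. □

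**Lemma 2.2.** *If $H$ is an induced subgraph of $G$, every facet-defining constraint of $P_\Delta(H)$ is facet-defining for $P_\Delta(G)$.*

**Proof:** Take $|E(H)|$ affinely independent tight sets in $H$, and let $T$ be one of them. For each $e\notin E(H)$, the set $T\cup\{e\}$ is triangle-free and tight. This gives $|E|$ affinely independent tight sets. □

We shall use the standard fact that, for vectors $c_j\in\mathbb R^d$, each extreme ray of the cone
$$\Big\{\mu\ge0\;\Big|\;\sum_j\mu_jc_j=0\Big\}\tag{1}$$
has at most $d+1$ nonzero coordinates.

**Theorem 2.3.** *Let $E=E_1\cup\dots\cup E_m$, where any two of these sets meet in $E_0$ and every triangle lies in one of them. Then the support of a facet-defining constraint of $P_\Delta(G)$ meets at most $d+1$ of the sets $E_j\setminus E_0$.*

**Proof:** Let $f$ define a facet. Repeated use of Lemma 2.1 gives $f=\sum_jf_j$ with $f_j$ valid for $R(G_j)$. The all-one vector lies in the cone (1) for $c_j=c(f_j)$. Decomposing it into extreme rays expresses $f$ as a sum of valid constraints in $x$ alone, each meeting at most $d+1$ of the sets. These vanish on the facet, so they are multiples of $f$. □

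A facet-defining constraint also defines a facet for the graph formed by its support. Therefore deleting $k$ nodes from that graph leaves at most $N_k-\binom k2$ components. For $k=2$, this is the 3-connectivity property in Lemma 2.1 of Bendali et al. (2002).

## 3. Composition of polyhedra

### 3.1. Auxiliary graphs

We first obtain $R(G_i)$ from an ordinary triangle-free subgraph polytope by substitution.

**Definition 3.1.** An *auxiliary graph* is a graph $J$ containing $E_0$, together with integer affine functions $p$ and $\rho_F$ $(F\in\mathcal F)$ on $\mathbb R^{E(J)}$, such that:

(i) $p$ is valid for $P_\Delta(J)$, and every state $F$ is the trace of a triangle-free set $T_F$ with $p(T_F)=0$;

(ii) $\rho_F(T)=y^T(F)$ for every $F\in\mathcal F$ and every triangle-free $T$ with $p(T)=0$;

(iii) for $i=1,2$, we have $E_i\cap E(J)=E_0$, and $(E_i,E(J))$ is a separation of $\bar G_i=G_i\cup J$.

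**Lemma 3.1.** *There is an auxiliary graph that depends only on the graph formed by $E_0$.*

**Proof:** If $d=0$, take $E(J)=E_0$ and $p=0$. Otherwise divide the states into $d+1$ *classes*: one for each $F\in\mathcal F$, and a class $*$ of the states with at most one edge. For each class $C$, create an edge $z_C$ with two new ends.

Regard edges as Boolean variables, and forbid the following conjunctions:
$$z_F\wedge z_F\wedge\neg e\quad(e\in F),\qquad z_F\wedge z_F\wedge e\quad(e\in E_0\setminus F),\qquad z_*\wedge e\wedge e'\quad(e\ne e'\in E_0).$$
They are all false exactly when each chosen $z_C$ belongs to the class of the state. For each conjunction, create a triangle on three new nodes and assign one of its edges to each literal.

Join the edge $u_0u_1$ of the variable of a literal to its assigned edge $u_nu_{n+1}$ by a *strip*. To do so, add new nodes $u_2,\dots,u_{n-1}$, the edges $u_ju_{j+1}$ and the *chords* $u_ju_{j+2}$. Take $n=4$ for a positive literal and $n=5$ for a negative one. This defines $J$. No edge joins $\{u_0,u_1\}$ to $\{u_n,u_{n+1}\}$. Thus the only new triangles are those of the conjunctions and the $n$ consecutive triangles of each strip, and (iii) holds.

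Let $q$ be the sum of $1-x(g)$ over all chords $g$ and of $2-x(\Delta)$ over all strip triangles. A triangle-free set has $q=0$ exactly when it contains all chords and the edges $u_ju_{j+1}$ alternate along each strip. An assigned edge is then chosen exactly when its literal is true. So these sets correspond bijectively to the choices of a state and of edges $z_C$ that make all conjunctions false.

Put
$$p=(d+1)q+1-\sum_Cx(z_C),\qquad\rho_F=x(z_F).$$
If $q\ge1$, then $p\ge1$. If $q=0$, then $p\ge0$, with equality exactly when the edge $z_C$ of the class of the state is chosen. This proves (i) and (ii). □

Fix an auxiliary graph and the sets $T_F$. For $g\in E(J)\setminus E_0$, Remark 2.1 extends $F\mapsto x^{T_F}(g)$ to an integer affine function $\sigma_g$. For a constraint $s$ on the edges of $\bar G_i$, let $s^*$ result from substituting $\sigma_g$ for each such $x(g)$.

**Lemma 3.2.** *If $\mathcal S_i$ describes $P_\Delta(\bar G_i)$, then $\mathcal S_i^*=\{s^*\mid s\in\mathcal S_i\}$ describes $R(G_i)$. If $\mathcal S_i$ is TDI, so is $\mathcal S_i^*$.*

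**Proof:** If $T\subseteq E_i$ is triangle-free with trace $F$, then $s^*(T)=s(T\cup T_F)\ge0$. Moreover $p^*=0$ and $\rho_F^*=y(F)$, since these identities hold at every state.

Let $f$ be valid for $R(G_i)$, and obtain $\hat f$ by replacing each $y(F)$ by $\rho_F$. By (ii), $\hat f\ge0$ on the triangle-free sets with $p=0$. Hence $\hat f+Mp$ is valid for $P_\Delta(\bar G_i)$ for a large integer $M$, and it is integer if $f$ is. Express it by (D1) or (D2) and substitute. As $(\hat f+Mp)^*=f$, we obtain the required expression of $f$. □

### 3.2. $k$-sums and the polytope $P_\Delta(G)$

Let $\mathcal S_i$ describe $P_\Delta(\bar G_i)$, and put $\mathcal S=\mathcal S_1^*\cup\mathcal S_2^*$.

**Definition 3.2.** Choose a generator $\mu$ of each extreme ray of the cone (1) defined by the vectors $c(s)$, $s\in\mathcal S$. The constraints $\sum_s\mu_ss$ are the *mixed constraints*.

Each involves only $x$ and combines at most $d+1$ members of $\mathcal S$. We now give the general composition theorem.

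**Theorem 3.3.** *For every separation, and in particular for every $k$-sum, the mixed constraints describe $P_\Delta(G)$.*

**Proof:** They are valid by Lemma 3.2. Let $f$ be valid for $P_\Delta(G)$. Lemmas 2.1 and 3.2 give $f=\kappa+\sum_s\mu_ss$ with $\kappa\ge0$ and $\mu\ge0$. Since $c(f)=0$, the vector $\mu$ lies in the cone. Decompose it into extreme rays and apply (D1). □

The proof allows us first to reduce each $\mathcal S_i^*$ to its facet-defining members.

**Theorem 3.4.** *For $i=1,2$, let $s_i$ define a facet of $R(G_i)$ and involve an edge outside $E_0$. If $c(s_1)=-c(s_2)\neq0$, then $s_1+s_2$ defines a facet of $P_\Delta(G)$.*

**Proof:** Every state is the trace of a set tight for $s_i$. Otherwise the affine extension of the indicator of that state would vanish on the facet, and $s_i$ would be a multiple of it.

Let $f$ be an affine function of $x$ vanishing on all sets tight for $s_1+s_2$. Write $f=f_1+f_2$ in the variables of the two sides. If $T_1,T_2$ are tight for $s_1,s_2$ and have the same trace, then $f_1(T_1)+f_2(T_2)=0$. Thus $f_2(T_2)$ depends only on the trace. Transfer this function of the trace from $f_2$ to $f_1$, using Remark 2.1. Each $f_i$ now vanishes on the facet of $s_i$, so $f_i=\mu_is_i$. Finally, $c(f)=0$ gives $\mu_1=\mu_2$. □

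**Theorem 3.5.** *The bound $d+1$ is attained for every $E_0$ with at least two edges, in both Theorem 2.3 and Theorem 3.3. In particular, for each $k\ge3$, some $k$-sum has a facet-defining constraint that is not a combination of fewer than $N_k-\binom k2$ facet-defining constraints of $R(G_1)$ and $R(G_2)$.*

**Proof:** Let $G$ be the graph $J$ of Lemma 3.1. For each class $C$, let $D_C$ consist of $z_C$ and the new edges in the triangles and strips of its conjunctions. The $d+1$ sets $E_0\cup D_C$ satisfy the hypothesis of Theorem 2.3. The strip equations express all coordinates in $D_C$ as affine functions of $x(z_C)$ and the coordinates in $E_0$.

Let $\pi$ be the uniform distribution on the states, and let $\varepsilon>0$ be small. Define $\bar x$ by these equations and by
$$\bar x(e)=\sum_{F\ni e}\pi(F)\quad(e\in E_0),\qquad\bar x(z_C)=\pi(C)+\varepsilon\quad\text{for all }C.$$
Since $p(\bar x)=-(d+1)\varepsilon$, the point $\bar x$ violates some facet-defining constraint $s$.

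Fix a class $C_0$. The distribution $\pi$ gives an interior point of the simplex in Remark 2.1. Changing only its $y$-coordinates, we find a distribution $\pi'$ with the same edge probabilities and with $\pi'(C)=\pi(C)+\varepsilon$ for all $C\ne C_0$. The point $\sum_F\pi'(F)x^{T_F}$ lies in $P_\Delta(G)$ and agrees with $\bar x$ outside $D_{C_0}$. Hence the support of $s$ meets $D_{C_0}$, for every $C_0$.

Now let $E_1=E_0\cup D_*$ and $E_2=E\setminus D_*$. By repeated use of Lemma 2.1, a facet-defining constraint of $R(G_i)$ involves at most one $D_C$. At least $d+1$ of them are therefore needed to form $s$. □

### 3.3. 3-sums with free edges

Let $G$ be a 3-sum along $\Delta_0=\{e_1,e_2,e_3\}$. Write $x_j=x(e_j)$ and $t=2-x_1-x_2-x_3$. An edge of $\Delta_0$ is *free in $G_i$* if it lies in no other triangle of $G_i$. It is *shared* if it is free in neither piece.

If $e_2$ is free in $G_1$, then $(E_1\setminus\{e_2\},E_2)$ is a separation with $d=1$. Theorem 3.3 then uses only single constraints and pairs.

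*Remark 3.1.* In the case left open by Bendali et al., $e_2$ is free in both pieces. Here $W_5$ is an auxiliary graph for $G_1-e_2$ and $G_2-e_2$. Let its spokes be $e_1,a,b,g,e_3$ in cyclic order, so that $e_2$ is a rim edge. Take $p=7-x(W_5)$ and $\rho=1-x_2$.

Tight sets for the four states are the rim with $\{a,g\}$, $\{e_1,g\}$ or $\{a,e_3\}$, and the rim minus $e_2$ with $\{e_1,b,e_3\}$. A tight set is maximal, so it omits $e_2$ exactly when it contains $e_1$ and $e_3$. Lemma 3.2 thus describes $R(G_i-e_2)$, and adding $0\le x_2\le1-y$ gives $R(G_2)$.

Suppose now that at most one edge is shared. If two edges are free in the same piece, removing them from that side gives a separation with $d=0$. By Lemma 2.1, the union of systems for $P_\Delta(G_1)$ and $P_\Delta(G_2)$ then describes $P_\Delta(G)$, and it is TDI if both are. Otherwise we may assume that $e_2$ is free in $G_1$ and $e_1$ is free in $G_2$. We call such a sum *crossing*.

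**Lemma 3.6.** *For a crossing sum, a constraint $f$ is valid for $P_\Delta(G)$ if and only if*
$$f=f_1+f_2-\alpha t,\tag{2}$$
*where $\alpha\ge0$, each $f_i$ is valid for $P_\Delta(G_i)$, and the coefficients of $x_2$ in $f_1$ and of $x_1$ in $f_2$ are at most $-\alpha$. If $f$ is valid and integer, then $f_1,f_2,\alpha$ can be chosen integer.*

**Proof:** Suppose (2) holds, and let $T$ be triangle-free. If $t(T)=0$, then $f(T)\ge0$. Otherwise $T$ has at most one edge of $\Delta_0$. If $e_2\notin T$, we can add $e_2$ to $T\cap E_1$, so $f_1(T)\ge\alpha$. Likewise $f_2(T)\ge\alpha$ if $e_1\notin T$. At least $t(T)$ of these two edges are missing, so $f(T)\ge0$.

Conversely, let $f$ be valid. Write $f=g_1+g_2$, with $g_1$ supported on $E_1\setminus\{e_2\}$ and $g_2$ on $E_2\setminus\{e_1\}$. Let $\beta_0,\beta_1,\beta_2$ be the minima of $g_1$ over the triangle-free subsets of $E_1\setminus\{e_2\}$ that respectively omit $e_3$, contain $e_3$ but not $e_1$, and contain both. Define $\gamma_0,\gamma_1,\gamma_2$ symmetrically for $g_2$.

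If two such sets, one from each side, agree on $e_3$, their union can contain no triangle other than $\Delta_0$. Hence
$$\beta_0+\gamma_0\ge0,\quad\beta_1+\gamma_1\ge0,\quad\beta_2+\gamma_1\ge0,\quad\beta_1+\gamma_2\ge0.$$
Put $\alpha=\beta_1+\gamma_1$, $h=\beta_0(1-x_3)+\beta_1x_3$, and
$$f_1=g_1-h+\alpha(1-x_2),\qquad f_2=g_2+h+\alpha(1-x_1-x_3).$$
In the three cases, $f_1$ is at least $0$, $0$, $\beta_2+\gamma_1$, and $f_2$ is at least $\beta_0+\gamma_0$, $0$, $\beta_1+\gamma_2$. In the third case we use that the free edge is absent. So both are valid, and (2) holds. □

From now on in this section, $\mathcal S_i$ describes $P_\Delta(G_i)$ itself. Call the systems *normalized* if every negative coefficient of $x_2$ in $\mathcal S_1$, and of $x_1$ in $\mathcal S_2$, equals $-1$. This can be arranged by scaling. Let $\mathcal M_1$ consist of the members of $\mathcal S_1$ with coefficient $-1$ on $x_2$, other than $t$ and $1-x_2$. Define $\mathcal M_2$ symmetrically, and put
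$$\mathcal Q=\mathcal S_1\cup\mathcal S_2\cup\{s_1+s_2-t\mid s_1\in\mathcal M_1,\ s_2\in\mathcal M_2\}.$$

**Theorem 3.7.** *For a crossing sum and normalized systems, $\mathcal Q$ describes $P_\Delta(G)$. If all members of $\mathcal S_1$ and $\mathcal S_2$ define facets of the polytopes of their pieces, all members of $\mathcal Q$ define facets of $P_\Delta(G)$.*

**Proof:** Validity follows from Lemma 3.6. Write a valid $f$ as in (2), and express $f_1,f_2$ by (D1). On each side, the constraints with coefficient $-1$ on the free edge have total multiplier at least $\alpha$. Pairing off an amount $\alpha$ from each side absorbs $-\alpha t$ into constraints $s_1+s_2-t$. If $s_1$ is $t$ or $1-x_2$, such a constraint involves only $E_2$. Being valid, it follows from $\mathcal S_2$. The other side is symmetric, so $\mathcal Q$ is complete.

For the second assertion, Lemma 2.2 leaves only $s=s_1+s_2-t$ with $s_i\in\mathcal M_i$.

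**Claim.** *The traces of the sets tight for $s_1$ are exactly $\{e_1,e_3\}$, $\{e_2\}$, $\{e_1,e_2\}$ and $\{e_2,e_3\}$.*

No other trace occurs, because $e_2$ cannot be added to a tight set. If one of the four were missing, the facet would satisfy an equation forcing $s_1$ to be, respectively, $1-x_2$, $t$, $1-x_1-x_2$ or $1-x_2-x_3$. The first two are excluded and the last two are invalid. This proves the claim, and the symmetric claim holds for $s_2$.

Take $T_i$ tight for $s_i$, where either both sets omit $e_3$, or they have the same trace containing $e_3$. Then
$$T=(T_1\setminus\{e_2\})\cup(T_2\setminus\{e_1\})$$
is triangle-free and tight for $s$. Indeed, in the first case $s_1(T)=1-x^T(e_2)$ and $s_2(T)=1-x^T(e_1)$. In the second, $s_1(T)=s_2(T)=t(T)=0$. All seven states occur as traces of such sets $T$.

Let an affine function $f$ vanish on these sets, and write $f=g_1+g_2$ as in Lemma 3.6. Since $g_1(T_1)+g_2(T_2)=0$, the value of $g_1$ on sets tight for $s_1$ depends only on $(x_2,x_3)\in\{(1,0),(0,1),(1,1)\}$. It therefore agrees on the facet with an affine function of $x_2,x_3$. The same argument applies to $g_2$, so
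$$f=\mu_1s_1+\mu_2s_2+\ell(x_1,x_2,x_3)$$
with $\ell$ affine. The three traces of size two give $\ell=-\lambda t$. The traces $\{e_1\}$ and $\{e_2\}$ give $\mu_1=\lambda=\mu_2$. Thus $f=\lambda s$. □

The sums of Bendali et al. are crossing, and their mixed constraints are $s_1+s_2-t$. Theorem 3.7 therefore contains their Theorems 3.3 and 3.4, with no assumption on the remaining triangles. The limit of one shared edge cannot be raised.

**Proposition 3.8.** *For each $n\ge2$, there are 3-sums with two shared edges, and with three, having a facet-defining constraint that is not a linear combination of fewer than $2n-1$ facet-defining constraints of $P_\Delta(G_1)$ and $P_\Delta(G_2)$.*

**Proof:** Sum $G_1=W_{2n}$ and $G_2=W_5$ with $e_1,e_3$ as common spokes. Then $G-e_2=W_{2n+3}$. Its odd wheel inequality defines a facet, so some tight set omits $e_1$. Adding $e_2$ to this set shows that the inequality also defines a facet for $G$.

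Its support contains $2n-1$ rim edges of $G_1$ outside $E_2$. The facets of $P_\Delta(G_1)$ are trivial or triangle inequalities, and each involves at most one of these edges. For three shared edges, add to each piece a new node adjacent to the ends of $e_2$. Lemmas 2.1 and 2.2 show that the same argument applies. □

## 4. Total dual integrality

Consider first any separation, with $\mathcal S=\mathcal S_1^*\cup\mathcal S_2^*$ as in Section 3.2. Let $\mathcal H$ be the set of componentwise minimal nonzero integer vectors of the cone (1). It is finite by Dickson's lemma. Repeated subtraction shows that every integer vector of the cone is a sum of members of $\mathcal H$.

**Theorem 4.1.** *If $\mathcal S_i$ is a TDI description of $P_\Delta(\bar G_i)$ for $i=1,2$, then the constraints $\sum_s\mu_ss$, $\mu\in\mathcal H$, form a TDI description of $P_\Delta(G)$.*

**Proof:** These constraints are valid. For a valid integer $f$, the integer parts of Lemmas 2.1 and 3.2 give $f=\kappa+\sum_s\mu_ss$, where $\kappa\ge0$ and $\mu$ is an integer vector of the cone. Write $\mu$ as a sum of members of $\mathcal H$ and apply (D2). □

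This system may be larger than that of Theorem 3.3. The two agree when $d=1$ and all $c(s)\in\{0,\pm1\}$, provided the rays are generated by 0–1 vectors. For crossing sums, no further constraints are needed.

**Theorem 4.2.** *For a crossing sum, if $\mathcal S_1,\mathcal S_2$ are normalized TDI descriptions of $P_\Delta(G_1),P_\Delta(G_2)$, then $\mathcal Q$ is TDI.*

**Proof:** Let $f$ be valid and integer. Choose an integer representation (2) with $\alpha$ minimum, and express $f_1,f_2$ by (D2). If $\alpha=0$, we are done. Suppose $\alpha\ge1$.

If $t$ occurs in the expression of $f_1$, then $(f_1-t,f_2,\alpha-1)$ is another representation, a contradiction.

If $1-x_2$ occurs, consider
$$\big(f_1-(1-x_2),\ f_2+x_1+x_3-1,\ \alpha-1\big).$$
Its second function is valid: if $T\subseteq E_2$ omits $e_1$ and $e_3$, then $e_1$ can be added, so $f_2(T)\ge\alpha\ge1$. This is again a representation of $f$, a contradiction.

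The same holds on the other side. Thus each expression contains at least $\alpha$ members of $\mathcal M_i$, counted with multiplicity. Forming $\alpha$ pairs gives the expression of $f$ required by (D2). □

Any integer TDI system can be normalized, since dividing a row by a positive integer preserves total dual integrality.

## 5. A class closed under all 3-sums

Let $\Gamma$ be the class of graphs $G$ for which $L(G)$ has no $K_4$ minor. It is closed under subgraphs. It is also closed under all 1-, 2- and 3-sums, since these glue $L(G_1)$ and $L(G_2)$ along a possibly empty clique. It contains $K_1,K_2,K_3$, the prism, and each $W_n$ with $n\ge4$, for which $L(W_n)$ is outerplanar. So $\Gamma$ contains the class $\Omega$ that Bendali et al. generate from these graphs by their restricted sums.

For a family $\mathcal T$ of triangles, let $E(\mathcal T)$ be its union. An edge is *free in $\mathcal T$* if it lies in exactly one member. A *ring* is a cyclic family of $n\ge3$ triangles $\{g_j,h_j,g_{j+1}\}$ whose $2n$ edges $g_j,h_j$ are distinct. *Odd ring trees* are defined recursively.

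- A ring with $n$ odd is an odd ring tree.
- Let $\mathcal T_1,\mathcal T_2$ be odd ring trees whose edge sets meet exactly in a triangle $\Delta_0$ belonging to both. If one edge of $\Delta_0$ is free in $\mathcal T_1$ and another is free in $\mathcal T_2$, then $\mathcal T_1\cup\mathcal T_2$ is an odd ring tree.

The associated inequality is
$$x(E(\mathcal T))\le|E(\mathcal T)|-\frac{|\mathcal T|+1}{2},\tag{3}$$
and $s_{\mathcal T}$ denotes its slack. It holds for every edge set containing no member of $\mathcal T$. For a ring, this is because each edge meets at most two members. For a union, we have
$$s_{\mathcal T_1\cup\mathcal T_2}=s_{\mathcal T_1}+s_{\mathcal T_2}-t,\tag{4}$$
and the first part of the proof of Lemma 3.6 applies with only the members of the families forbidden. For odd rings, (3) is the hole inequality of Conforti et al. (1986), without the requirement that the ring be induced.

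**Theorem 5.1.** *For $G\in\Gamma$, the trivial inequalities, the triangle inequalities and the inequalities (3) for the odd ring trees of $G$ form a TDI description of $P_\Delta(G)$.*

The stable set analogue is the theorem of Boulala and Uhry (1979) on series-parallel graphs. Our proof uses quadratic functions. Those of type Z below are the triangle inequalities of the Boolean quadric polytope (Padberg, 1989). Gouveia and Pfeiffer (2014) wrote the hole inequalities as sums of functions of types Z and A.

We call the edges of $G$ *elements* and write $x_a=x(a)$. A *literal* is $x_a$ or $1-x_a$. For a triple of elements and $u\in\{0,1\}^3$, let $\delta_u$ be the product of three literals that equals 1 at $u$, and let $\bar u$ be the antipode of $u$. A *tile* on $\{a,b,c\}$ is one of the following functions.

- **Type Z:** $\delta_u+\delta_{\bar u}$.
- **Type A:** $1-x_c-x_ax_b$, where $\{a,b,c\}$ is a triangle of $G$.
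- **Type B:** $x_a-x_ax_b-x_ax_c$, where $\{a,b,c\}$ is a triangle of $G$.

Tiles are nonnegative on triangle-free sets. Also,
$$\delta_u+\delta_{\bar u}=\tfrac12(\phi_{ab}+\phi_{ac}+\phi_{bc}-1),\tag{5}$$
where $\phi_{ab}=1-x_a-x_b+2x_ax_b$ if $u_a=u_b$, and $\phi_{ab}=x_a+x_b-2x_ax_b$ otherwise. Thus a Z-tile has three product coefficients $\pm1$, an odd number of them positive.

A *mosaic* is a tree whose nodes are tiles, such that:

- **(M1)** the tiles containing a given element form a subtree;
- **(M2)** adjacent tiles have exactly two common elements $a,b$, and their coefficients of $x_ax_b$ are nonzero and opposite;
- **(M3)** each pair of elements lies in at most two tiles.

Its *function* is the sum of its tiles. Two tiles containing the same pair are adjacent by (M1) and (M3), so their terms on that pair cancel. Hence a nonzero product coefficient of the function is $\pm1$, and its pair lies in exactly one tile.

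**Lemma 5.2.** *If the function of a mosaic has no product term, the triples of its A- and B-tiles form an odd ring tree $\mathcal T$, and the function is $s_{\mathcal T}$.*

**Proof:** Every product term of a tile is cancelled by a neighbour. So tiles of types A, B, Z have degrees 1, 2, 3, and all neighbours of A- and B-tiles have type Z. We use induction on the number of B-tiles.

Suppose there is none. Then the Z-tiles form a subtree with $n-2$ nodes, to which $n$ A-tiles are attached. By (M1) and (M2), when the tree is grown node by node, each further tile brings one new element. Thus the Z-tiles triangulate a polygon $g_1\dots g_n$, and the A-tiles form a ring $\mathcal T$ with triangles $\{g_j,h_j,g_{j+1}\}$.

Among the Z-tiles, each side and each of the $n-3$ diagonals carries exactly one positive coefficient. Hence $2n-3\equiv n-2\pmod2$, and $n$ is odd. The two functions $\phi$ on a diagonal sum to 1. By (5), the Z-tiles therefore sum to
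$$\frac{n-1}{2}-\sum_jx_{g_j}+\sum_jx_{g_j}x_{g_{j+1}}.$$
Adding the A-tiles gives $(3n-1)/2-x(E(\mathcal T))=s_{\mathcal T}$.

Now suppose there is a B-tile. We have
$$x_a-x_ax_b-x_ax_c=(1-x_c-x_ax_b)+(1-x_b-x_ax_c)-(2-x_a-x_b-x_c).$$
Delete it, and attach the two A-tiles on the right to the two remaining subtrees, along $ab$ and $ac$ respectively. By induction, the resulting mosaics give odd ring trees $\mathcal T_1,\mathcal T_2$. By (M1) and (M2), their edge sets meet exactly in $\{a,b,c\}$, with $c$ free in $\mathcal T_1$ and $b$ free in $\mathcal T_2$. The conclusion follows from (4). □

The *basic functions* are the literals, the products of two literals on distinct elements, the functions $2-x(\Delta)$ and the functions of mosaics. A sum $f=\sum_jf_j$ is *conformal* if every nonzero product coefficient of an $f_j$ has the same sign as the corresponding coefficient of $f$. In particular, a product absent from $f$ is absent from every $f_j$.

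A *2-tree* is obtained from a 3-cycle by repeatedly adding a node adjacent to the ends of an edge. Let $K$ be a 2-tree on $U\subseteq E$ such that every triangle of $G$ contained in $U$ is a 3-cycle of $K$. Call $f$ *admissible for $K$* if it is an integer combination of $1$, $x_a$ $(a\in U)$ and $x_ax_b$ $(ab\in E(K))$, and is nonnegative on the triangle-free subsets of $U$.

**Lemma 5.3.** *Every admissible function is a conformal sum of basic functions on $U$.*

**Proof:** We use induction on $|U|$.

*Case 1. $|U|=3$ and $U$ is not a triangle of $G$.*

As $f$ has no cubic term, its values at the even and at the odd vertices of the cube have equal sums. So $f$ is a sum of terms $\delta_u+\delta_v$ with $u$ even and $v$ odd. Such a term is a Z-tile if $v=\bar u$, and a product of two literals otherwise. Choose the sum with as few antipodal pairs as possible.

Suppose $(u,\bar u)$ occurs. Every other pair $(u',v')$ has $u'=u$ or $v'=\bar u$, since otherwise we could replace the two pairs by $(u,v')$ and $(u',\bar u)$. A product of two literals that equals 1 at $u$ or at $\bar u$ has the same product coefficient on its pair as $\delta_u+\delta_{\bar u}$. So the sum is conformal.

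Suppose no antipodal pair occurs. Two products on the same pair with opposite coefficients sum to a literal. Making all such replacements gives a conformal sum.

*Case 2. $U=\{1,2,3\}$ is a triangle of $G$.*

Write $f_0,f_j,f_{jk}$ for the seven values of $f$, which determine it. The coefficient of $x_jx_k$ is
$$m_{jk}=f_0+f_{jk}-f_j-f_k.$$
For $f\ne0$, we find a nonzero basic function $g$ with $g\le f$ on the seven states, whose nonzero product coefficients have the signs of those of $f$. These coefficients are $\pm1$, so $f=g+(f-g)$ is conformal. Repeating with $f-g$ then completes the case.

*Case 2.1. Some coefficient is positive, say $m_{23}>0$.* If $f_{23}>0$, take $g=x_2x_3$. Otherwise $f_0>f_2+f_3$. If then $f_1>0$, take $g=(1-x_2)(1-x_3)$. If $f_1=0$, then $m_{12}$ and $m_{13}$ are also positive, and we take $g=\delta_{000}+\delta_{111}$.

*Case 2.2. All $m_{jk}\le0$, and $f_0=0$.* Since $f_{jk}\le f_j+f_k$, we may assume $f_1>0$. Take
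$$g=x_1-\sum_{j:\,m_{1j}<0}x_1x_j.$$
This is a literal, a product of literals or a B-tile. It equals 1 at $\{1\}$ and at the pairs $\{1,j\}$ with $m_{1j}=0$, and it vanishes elsewhere. At those pairs, $f_{1j}=f_1+f_j>0$.

*Case 2.3. All $m_{jk}\le0$, and $f_0>0$.* Now $f_j+f_k>0$ for every pair, so we may assume $f_2,f_3>0$. If $m_{23}<0$, take $g=1-x_1-x_2x_3$, the indicator of the states $\emptyset,\{2\},\{3\}$. If $f_{23}>0$, take $g=1-x_1$. Otherwise $f_0=f_2+f_3\ge2$, and $m_{12}\le0$ gives $f_1\ge f_3>0$. Take $g=2-x_1-x_2-x_3$.

*Case 3. $|U|>3$.*

Then $K$ is the union of two smaller 2-trees $K',K''$ meeting in an edge $ab$. Every integer-valued function of $(x_a,x_b)\in\{0,1\}^2$ is an integer combination of $1,x_a,x_b,x_ax_b$. Thus the proof of Lemma 2.1 gives $f=f'+f''$, with $f'$ and $f''$ admissible for $K'$ and $K''$. Decompose both by induction.

The resulting sum is conformal unless $f'$ and $f''$ have coefficients of opposite signs on $x_ax_b$. In that event, pair the summands of $f'$ containing this product with those of $f''$ until one side is exhausted. The product cancels in each pair. There are two kinds of pairs.

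If one member is a product of two literals on $a,b$, the sum of the pair is admissible for $K'$ or for $K''$. Replace it by a conformal decomposition, using induction.

Otherwise both members are functions of mosaics. These mosaics have only $a,b$ in common, and each has exactly one tile containing both. Joining these two tiles gives a mosaic whose function is the sum of the pair.

The remaining coefficients of $x_ax_b$ have one sign. Every other product comes from one side only and keeps its sign. The sum is now conformal. □

**Proof of Theorem 5.1:** We may assume $|E|\ge3$. Every graph on at least three nodes with no $K_4$ minor is a spanning subgraph of a 2-tree (Wald and Colbourn, 1983). Choose such a 2-tree for $L(G)$. A valid integer constraint is admissible, so it is a conformal sum of basic functions. None of these has a product term. By Lemma 5.2, each is a trivial constraint, a triangle constraint or some $s_{\mathcal T}$. Apply (D2). □

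For example, sum three copies of $W_4$ along one triangle, with three different hubs. Each piece needs only trivial and triangle inequalities. The nine other triangles form a ring and give $x(E)\le13$. This cuts off the point with $x(g_j)=1/2$ and $x(h_j)=1$, which satisfies the systems of all three pieces.

Theorem 5.1 also yields a min–max relation of the kind proved by Mahjoub (1995). Regard a triangle as a one-member family, and give each triangle or odd ring tree the profit $\nu(\mathcal T)=(|\mathcal T|+1)/2$.

**Corollary 5.4.** *Let $G\in\Gamma$ and $w\in\mathbb Z_+^E$. The minimum weight $\tau$ of an edge set meeting all triangles equals the maximum profit of a multiset of triangles and odd ring trees in which each edge $e$ lies in at most $w(e)$ of the sets $E(\mathcal T)$.*

**Proof:** Put $z=\mathbf 1-x$, so that $s_{\mathcal T}=z(E(\mathcal T))-\nu(\mathcal T)$. Validity shows that the maximum is at most $\tau$. For the converse, we use induction on $|E|$. Theorem 5.1 gives
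$$wz-\tau=\kappa+\sum_{\mathcal T}\mu_{\mathcal T}s_{\mathcal T}+\sum_ea_ez_e+\sum_eb_e(1-z_e)$$
with $\kappa\ge0$ and nonnegative integer multipliers. The multiset $\mu$ uses $e$ at most $w(e)+b_e$ times and has profit at least $\tau+\sum_eb_e$.

If $e$ is used too often, choose a member $\mathcal T$ using it. Meeting all triangles of $E(\mathcal T)\setminus\{e\}$ requires at least $\nu(\mathcal T)-1$ edges. By induction, we can replace $\mathcal T$ by edge-disjoint members in that subgraph, losing at most one unit of profit. This lowers the use of $e$ and raises that of no edge. After at most $\sum_eb_e$ replacements, the multiset is feasible and has profit at least $\tau$. □

## 6. Final remarks

The compositions extend to independence systems in which all singletons are independent, as asked by Bendali et al. Replace "triangle" by "circuit" in the definition of a separation. Lemma 2.1 uses only that independent sets with the same trace have an independent union. For Lemma 3.1, represent the elements of $E_0$ by disjoint edges and add the new triangles as circuits. The proofs of Theorems 2.3, 3.3, 3.4 and 4.1 then apply unchanged.

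If $E_0$ is a three-element circuit, the same is true of Lemma 3.6, Theorem 4.2, and the completeness of $\mathcal Q$ and the facet property of its mixed members in Theorem 3.7. Lemma 2.2, which we used for the unmixed members, is specific to graphs.

Two questions remain. For general $k$-sums, Theorem 3.4 gives only a sufficient condition for a mixed constraint to define a facet, and we have not identified a minimal system. Also, $K_4\notin\Gamma$, so Theorem 5.1 does not cover iterated 3-sums of $K_4$. An explicit description for those graphs would be a natural next step.
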